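\documentclass[a4paper]{amsart}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Randomized neural networks with steep neurons]{Exact Sobolev Errors and Locking for Randomized Neural Networks with Steep Tanh Neurons}
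\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider shallow tanh networks on a bounded convex domain of fixed dimension $d\geq3$. The inner parameters of the $N$ neurons are drawn independently from a nondegenerate, exponentially decaying density and multiplied by a scale $R\geq N^{\theta}$, where $\theta>1/d$. Let $m\in\{1,2\}$ and suppose that $\lambda=R^{2m-1}/N\to0$. We prove that the squared $H^m$-error of best approximation of every $u\in H^{(d+1)/2}$ is $(J(u)+o(1))\lambda$ in probability, where $J$ is an explicit quadratic form that vanishes only on constants. The output weights are unrestricted, and the exponent $1/d$ cannot be lowered. For the networks constructed by De Ryck, Mishra, Shang and Wang, with Gaussian sampling and $d\geq5$, the rates $N^{-1/4}$ in $H^1$ and almost $N^{-1/10}$ in $H^2$ thus improve to $N^{-3/8}$ and almost $N^{-1/5}$, and no further. For the Poisson equation on a ball, the minimizer of the continuous physics-informed loss converges to the solution of a Tikhonov-regularized problem if $R^3/N$ has a finite positive limit, and to a constant if $R^3/N\to\infty$.
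\end{abstract}

\maketitle

\section{Introduction}

A randomized neural network has a hidden layer that is sampled once and never trained \cite{HZS}. For a linear PDE, fitting its output weights to a physics-informed loss is a linear least-squares problem. The resulting solver is known as a \emph{physics-informed extreme learning machine (PIELM)} \cite{DS}. Apart from the width $N$, the main quantity left to the user is the scale $R$ of the inner weights.

De Ryck, Mishra, Shang and Wang \cite{DMSW} obtained the dimension-independent rates $N^{-1/4}$ in $H^1$ and $N^{-1/10+\epsilon}$ in $H^2$ for randomized tanh networks. Starting from a representation formula of Gonon \cite{Gonon}, they replace Heaviside functions by tanh neurons whose slopes grow like a power of $N$, and take the output weights from a Monte Carlo rule. A PIELM optimizes the output weights instead, and these are often very large and cancel to high order. It is therefore natural to ask how much optimization can gain on the same neurons.

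For flatter neurons, much better rates are known. Mehmood and Gonon \cite{MG} obtain $N^{-1/2}$ with a fixed heavy-tailed distribution. Fu and Wang \cite{FW} obtain the optimal rate $N^{-(k-m)/d}$ in $H^m$ for targets in $H^k$, up to logarithms, at a scale just below $N^{1/d}$; see \cite{LiMX} for deterministic parameters.

Lower bounds are mostly worst-case statements over a class of targets \cite{Barron,CLP}. For individual targets, Mao and Xu \cite{MX} and Liu, Mao and Xu \cite{LMX} prove saturation theorems for ReLU$^k$ networks. Their bounds involve the minimal separation of the parameters and have the right order for quasi-uniform configurations. Exact errors of random feature models are known when $d\to\infty$ \cite{GMMM}, or under Gaussian or concentration hypotheses on the features, in which case finite width acts as a ridge penalty \cite{Jacot,DLM}. We are not aware of a sharp lower bound, let alone an exact constant, for an individual target and randomly sampled tanh neurons in fixed dimension.

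We prove such a result for all scales $R\geq N^\theta$ with $\theta>1/d$. Let $d\geq3$ and $m\in\{1,2\}$, put $\lambda_N=R^{2m-1}/N$, and let the sampling density satisfy Assumption \ref{ass:law}. Our contributions are the following.
\begin{itemize}
\item If $\lambda_N\to0$, Theorem \ref{thm:main} shows that the space $V_N$ of networks satisfies
\[
\lambda_N^{-1}\dist_{H^m}(u,V_N)^2\longrightarrow J(u)\qquad\text{for every }u\in H^{(d+1)/2}(\Omega),
\]
in mean and in probability, with $J$ given by \eqref{eq:J}. A Monte Carlo rule attains this limit, so optimizing the output weights does not even improve the constant. The lower bound holds for every $u\in H^m(\Omega)$. In particular, an error $O(\lambda_N^{1/2})$ forces $u\in H^{(d+1)/2}_{\rm loc}$, and an error $o(\lambda_N^{1/2})$ forces $u$ to be constant.
\item Proposition \ref{prop:sharp} shows that this conclusion fails for $R=N^\theta$ with $0<\theta<1/d$.
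\item Section \ref{sec:DMSW} determines the optimal rates for the networks constructed in \cite{DMSW}, when $d\geq5$ and the sampling is Gaussian.
\item Theorem \ref{thm:lock} identifies the limit of least-squares solutions when $\lambda_N\to\lambda\in(0,\infty]$. It covers the $H^m$-distance and the continuous physics-informed loss of the Poisson equation on a ball. The limit problem contains an additional term $\lambda J$, so the method converges to the wrong function unless the solution is constant.
\end{itemize}

As in \cite{MX,LMX}, the lower bound comes from the near-orthogonality of neurons at high frequencies. Three features of random tanh networks keep this idea from applying directly. The neurons form clusters, their slopes range over many scales, and those whose transition layers miss the domain behave like exponentials, which could be combined with exponentially large weights. Section \ref{sec:weights} rules out the last possibility, and Section \ref{sec:key} handles the first two.

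\section{Preliminaries}

We introduce the networks in Section \ref{sec:networks} and the quadratic form $J$ in Section \ref{sec:J}.

\subsection{Randomized neural networks with steep neurons}\label{sec:networks}

Fix $d\geq3$ and $m\in\{1,2\}$, and put $s=(d+1)/2$ and $\sigma=\tanh$. Let $\Omega$ be an open convex subset of the unit ball $B_1^d$ with $0\in\Omega$, and write $\Omega_\rho=\rho\overline\Omega$. We use $\norm{v}_{H^m}^2=\sum_{k\leq m}\norm{\nabla^kv}_{L^2(\Omega)}^2$, with the Frobenius norm on Hessians. Let $V_N$ be the space of all functions
\begin{equation}\label{eq:U}
U=W_0+\sum_{j=1}^NW_j\varphi_j,\qquad \varphi_j=\sigma(\ell_j),\qquad \ell_j(x)=A_j\cdot x+B_j,\qquad (A_j,B_j)=R\,(a_j,b_j),
\end{equation}
where $W\in\R^{N+1}$, $R=R_N$, and the $(a_j,b_j)$ are iid with density $\mu_N$. As $\sigma$ is odd, replacing $\mu_N$ by its even part does not change the law of $V_N$. We make this replacement before imposing the following conditions.

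\begin{assumption}\label{ass:law}
There are $C,c>0$ and a density $\mu$ such that
\begin{itemize}
\item $\mu_N(a,b)\leq Ce^{-c(|a|+|b|)}$ everywhere,
\item $\mu_N(a,b)\geq c$ whenever $\frac12\leq|a|\leq1$ and $|b|\leq2$,
\item $\mu_N\to\mu$ in $L^1(\R^{d+1})$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:steep}
There is $\eta\in(0,1)$ such that $N\leq R^{d-\eta}$ for all large $N$.
\end{assumption}

Both assumptions are in force everywhere, except that Proposition \ref{prop:sharp} drops the second. Limits are taken along any sequence of widths $N\to\infty$, and estimates are meant for large $N$. We write \emph{whp} for ``with probability tending to one''. Constants $C,c$ may depend on all fixed data, but not on $N$, $W$ or the sample.

Write $\ell_j(x)=r_j(\omega_j\cdot x-t_j)$, with \emph{slope} $r_j=|A_j|$ and $\omega_j\in\Sp$. Let $H_j=\{\ell_j=0\}$, and let $\alpha_{ij}$ be the sine of the angle between $\omega_i$ and $\omega_j$. The densities of $A_j$ and $(A_j,B_j)$ are at most $CR^{-d}$ and $CR^{-d-1}$, and that of $\omega_j$ is bounded. A union bound shows that whp
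\begin{equation}\label{eq:basic}
r_j\geq R^{\eta/(2d)},\qquad |A_j|+|B_j|\leq R\log^2R,\qquad \alpha_{ij}\geq R^{-2d}\qquad\text{for all }i\neq j.
\end{equation}
We include \eqref{eq:basic} in every event that is said to hold whp.

Finally, $D$ denotes $\nabla$ if $m=1$, and either $\nabla^2$ or $\Delta$ if $m=2$. In each case $D\varphi_j=r_j^m\,p(\omega_j)\,\sigma^{(m)}(\ell_j)$ with $|p(\omega)|=1$.

\subsection{The limit energy}\label{sec:J}

In the coordinates $a=r\omega$, $b=-rt$ we have $da\,db=r^d\,dr\,d\omega\,dt$. Let $S(\omega,t)$ be the area of $\Omega\cap\{\omega\cdot x=t\}$, let $Z=\{S>0\}$, and put
\[
\nu(\omega,t)=\int_0^\infty r^{d+1-2m}\mu(r\omega,-rt)\,dr,\qquad \kappa_m=\int_\R(\sigma^{(m)})^2 .
\]
Then $c\leq\nu\leq C$ a.e.\ on $Z$, and $\kappa_1=4/3$, $\kappa_2=16/15$. Consider the operators
\[
Tg(x)=\int_{\Sp}\omega\,g(\omega,\omega\cdot x)\,d\omega,\qquad T^*\Phi(\omega,t)=\int_{\Omega\cap\{\omega\cdot x=t\}}\Phi\cdot\omega,
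\]
which are adjoint to each other. Since $\int\omega\omega^\top d\omega=|B_1^d|\,\mathrm{Id}$, Bessel's inequality gives
\begin{equation}\label{eq:T}
\norm{Tg}_{L^2(\Omega)}^2\leq|B_1^d|\int_Zg^2S.
\end{equation}
For $v\in L^2(\Omega)$ and $\Phi\in C_c^\infty(\Omega;\R^d)$ we define, with $\min\emptyset=\infty$,
\begin{equation}\label{eq:J}
J(v)=\min\Big\{\frac{\kappa_m}{4}\int_Z\frac{g^2S}{\nu}\ :\ Tg=\nabla v\text{ in }\Omega\Big\},\qquad
J^*(\Phi)=\frac4{\kappa_m}\int_Z\frac{(T^*\Phi)^2\nu}{S}.
\end{equation}
By \eqref{eq:T} we have $J(v)\geq c\norm{\nabla v}_{L^2}^2$, so $J$ vanishes only on constants. By Cauchy--Schwarz, $J^*(\Phi)\leq C\norm{\Phi}_{L^2}^2$.

\begin{example}\label{ex:uniform}
Let $(a,b)$ be uniform on $B_1^d\times[-\beta,\beta]$ with $\beta\geq2$. Then $1/\nu=2\beta|B_1^d|(d+2-2m)$, and \eqref{eq:T} yields
\[
J(v)\geq\tfrac12\kappa_m\beta(d+2-2m)\norm{\nabla v}^2_{L^2(\Omega)} .
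\]
Equality holds for $v(x)=e\cdot x$, by the choice $g=\omega\cdot e/|B_1^d|$.
\end{example}

Part (b) of the next lemma is the classical smoothing property of the Radon transform \cite{Natterer}.

\begin{lemma}\label{lem:J}
\begin{enumerate}[(a)]
\item $J(v)\leq K$ if and only if $\ip{\nabla v}{\Phi}^2\leq KJ^*(\Phi)$ for all $\Phi\in C_c^\infty(\Omega;\R^d)$.
\item If $g\in L^2(\Sp\times\R)$, then $Tg=\nabla v$ for some $v$ with $\norm{v}_{H^s(\Omega)}\leq C\norm{g}_{L^2}$. Conversely, every $v\in H^s(\Omega)$ satisfies $\nabla v=Tg$ for some $g$ with $\norm{g}_{L^2}\leq C\norm{v}_{H^s}$. Removing the $t$-frequencies $|\zeta|>R$ from this $g$ changes $v$ by at most $CR^{m-s}\norm{v}_{H^s}$ in $H^m$, modulo constants.
\item If $J(v)<\infty$, then $v_\rho=v(\rho\,\cdot)\in H^s(\Omega)$ for $0<\rho<1$, and $\limsup_{\rho\to1}J(v_\rho)\leq J(v)$. If $v\in H^s(\Omega)$, the infimum in \eqref{eq:J} is unchanged when restricted to $g\in L^2(Z)$.
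\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the Hilbert norm whose square is minimized in \eqref{eq:J}, the functional $g\mapsto\int gT^*\Phi$ has norm $J^*(\Phi)^{1/2}$. The claim follows from Cauchy--Schwarz and the Riesz representation theorem.

(b) We have $Tg(x)=\frac1{2\pi}\iint\omega\,\hat g(\omega,\zeta)e^{i\zeta\omega\cdot x}\,d\zeta\,d\omega$, which is a gradient. Each derivative of the part with $|\zeta|\leq1$ is bounded by $C\norm{g}_{L^2}$. By Plancherel's theorem in the polar coordinates $\xi=\zeta\omega$, the rest has $H^{(d-1)/2}(\R^d)$-norm at most $C\norm g_{L^2}$. Conversely, extend $v$ to $H^s(\R^d)$ and take $\hat g(\omega,\zeta)=\frac12(2\pi)^{1-d}i\zeta|\zeta|^{d-1}\hat v(\zeta\omega)$. Truncating $g$ removes the frequencies $|\xi|>R$ from $v$, and $m\leq s$.

(c) Put $g_\rho(\omega,t)=\rho g(\omega,\rho t)$ on $Z$, so that $Tg=\nabla v$ implies $Tg_\rho=\nabla v_\rho$. By convexity, $S(\omega,\rho t)\geq\max\{c_\rho,\rho^{d-1}S(\omega,t)\}$ on $Z$, with $c_\rho>0$. Hence $g_\rho\in L^2(Z)$, and the maps $g\mapsto g_\rho$ are uniformly bounded on $L^2(Z,S)$ as $\rho\to1$. They converge to the identity on $C_c(Z)$, and therefore strongly. With (b) this proves the first claim. For the second, write a minimizer as $g^0+g^1$, with $g^0$ from (b) and $Tg^1=0$, and use $g^0+g^1_\rho$.
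\end{proof}

\section{Exact approximation errors in Sobolev norms}

We first bound the output weights of an arbitrary network. We then prove the inequality behind our lower bounds, and finally match it by a construction.

\subsection{An a priori bound on the output weights}\label{sec:weights}

We measure the size of the $j$-th term of \eqref{eq:U} by
\[
M_j(\rho)=|W_j|\max_{\Omega_\rho}e^{-2|\ell_j|}.
\]
This equals $|W_j|$ if $H_j$ meets $\Omega_\rho$. For $x_0\in\Omega_\rho$ and fixed $\rho'<\rho$ we have
\begin{align}
|W_j(\varphi_j-\sign\ell_j(x_0))|&\leq2M_j(\rho)&&\text{on }\Omega_\rho,\label{eq:M1}\\
M_j(\rho')&\leq e^{-cr_j}M_j(\rho)&&\text{if }H_j\cap\Omega_\rho=\emptyset.\label{eq:M2}
\end{align}
The first bound uses $|\sigma(y)-\sign y|\leq2e^{-2|y|}$. The second follows by moving a point of $\Omega_{\rho'}$ a fixed distance towards $H_j$. We also need a form of the two-constants theorem.

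\begin{lemma}\label{lem:two}
Let $F$ be holomorphic near the closed unit polydisc of $\mathbb C^k$, with $|F|\leq M$ on the polydisc and $\int_{[-1,1]^k}|F|\leq I$. If $|z_l|\leq\varrho\leq\frac12$ and $\operatorname{Im}z_l\neq0$ for all $l$, then
\[
|F(z)|\leq M^{1-\vartheta}\Big(I\Big/\prod_l|\operatorname{Im}z_l|\Big)^\vartheta,\qquad\vartheta=(1-4\varrho/\pi)^k.
\]
\end{lemma}

\begin{proof}
Consider harmonic measure at $z_l$ in the half-disc containing $z_l$. It gives the diameter a mass $\vartheta_l\geq1-\frac4\pi\arctan\varrho>1/\pi$. By comparison with the half-plane, its density there is at most $1/(\pi|\operatorname{Im}z_l|)$. Subharmonicity of $\log|F|$ in each variable and Jensen's inequality give the bound with exponent $\prod_l\vartheta_l\geq\vartheta$. Since $|F|\leq M$, the exponent may be decreased.
\end{proof}

The first estimate of the weights rests on a dimension count.

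\begin{lemma}\label{lem:jet}
Fix $0<\rho'<\rho\leq1$. Let $r$ be deterministic, possibly depending on $N$, and let $K=\#\{j:r_j\leq r\}$. Whp, every $U=W_0+\sum_{r_j\leq r}W_j\varphi_j$ satisfies
\[
M_j(\rho')\leq R^{CK^{1/d}}\norm U_{L^1(\Omega_\rho)}\qquad\text{whenever }r_j\leq r.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: isolating a neuron at a point.} Fix $i$ and $x_0\in\Omega_{\rho'}$, and condition on the other neurons. Let $n$ be the least integer for which $\binom{n+d}d-1$ exceeds the number of $j\neq i$ with $r_j\leq r$. Then $n\leq CR$, and $n\leq CK^{1/d}$ if $r_i\leq r$. Choose measurably $P(\partial)=\sum_{1\leq|\gamma|\leq n}p_\gamma\partial^\gamma$ with $\max|p_\gamma|=1$ and $P(\partial)\varphi_j(x_0)=0$ for all these $j$. Writing $\ell=\ell_i(x_0)$, we have
\begin{equation}\label{eq:poly}
P(\partial)\varphi_i(x_0)=\sum_\gamma p_\gamma\,\sigma^{(|\gamma|)}(\ell)\,A_i^\gamma.
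\end{equation}

Put $y=e^{-2|\ell|}$ and $\delta=R^{-5d}$. By induction, $|\sigma^{(k)}(\ell)|=2^{k+1}y|E_k(y)|/(1+y)^{k+1}$ for a polynomial $E_k$ of degree less than $k$ with $E_k(0)=1$. If $y_l$ are its roots, then $|E_k(y)|\geq\prod_l\big|1-y/|y_l|\big|$. Thus, for $\ell$ outside a set of measure $Cn^2\delta$, we have $|\sigma^{(k)}(\ell)|\geq(\delta/2)^ny$ for $1\leq k\leq n$. For such $\ell$, the right side of \eqref{eq:poly} is a polynomial in $A_i$ with a coefficient of at least this size.

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
\[
\sup_X|q|\leq(4d|X|/|E|)^n\sup_E|q|
\]
for a real polynomial $q$ of degree at most $n$, a convex body $X\subset\R^d$ and a measurable $E\subset X$. Take $X=[-R^2,R^2]^d$, and recall that the coefficients of $q$ are at most $C^n\sup_{[-1,1]^d}|q|$. It follows that
\begin{equation}\label{eq:jet}
|P(\partial)\varphi_i(x_0)|\geq R^{-Cn}e^{-2|\ell_i(x_0)|}
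\end{equation}
for all $A_i\in X$ outside a set of measure $\delta$. The pair $(A_i,\ell)$ has density at most $CR^{-d-1}$, and $\ell$ has bounded density. So the probability that \eqref{eq:basic} holds and \eqref{eq:jet} fails is at most $R^{-4d}$. Hence \eqref{eq:jet} holds whp for all $i$ and all $x_0$ in an $R^{-2}$-net of $\Omega_{\rho'}$ with $CR^{2d}$ points.

\textbf{Step 2: bounding derivatives.} For $x_0$ in the net put
\[
F(z)=U(x_0+R^{-2}z),\qquad I=\int_{[-1,1]^d}|F|,\qquad M=I+CN\max_{r_j\leq r}|W_j|e^{-2|\ell_j(x_0)|}.
\]
Since $|\sigma'(\ell+\zeta)|\leq Ce^{-2|\ell|}$ for complex $|\zeta|\leq1$, we have $|F|\leq M$ on the polydisc. Apply Lemma \ref{lem:two} and Cauchy's formula on the torus $|z_l|=\frac12$, on which $\prod|\operatorname{Im}z_l|^{-\vartheta}$ is integrable. This gives $|P(\partial)U(x_0)|\leq R^{Cn}M^{1-\vartheta}I^\vartheta$. For $r_i\leq r$ the left side is $|W_iP(\partial)\varphi_i(x_0)|$. By \eqref{eq:jet}, $M\leq R^{Cn}M^{1-\vartheta}I^\vartheta$, and so $M\leq R^{Cn/\vartheta}I$. It remains to note that $I\leq R^{2d}\norm U_{L^1(\Omega_\rho)}$ and that $\ell_j$ varies by at most $1$ over a distance $R^{-2}$.
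\end{proof}

The next lemma improves a given bound for the steepest neurons. It combines two known devices: differences along its level sets annihilate a ridge function \cite{Pinkus}, and the weight of a tanh neuron can be read off at a complex pole \cite{Fefferman}.

\begin{lemma}\label{lem:stage}
Fix $0<\rho'<\rho\leq1$ and $0<\tau\leq\eta/(5d)$, and put $\Lambda=R^\tau$. Let $L,r$ be deterministic with $L\geq\Lambda^4$ and $L\Lambda^2\leq r\leq R\Lambda$. Whp the following holds. If $U=W_0+\sum_{r_j\leq r}W_j\varphi_j$ satisfies $\norm U_{L^1(\Omega_\rho)}\leq1$, and $M_j(\rho)\leq e^L$ for all its terms, then
\[
M_i(\rho')\leq e^{CL/\Lambda}\qquad\text{whenever }r/\Lambda<r_i\leq r.
\]
\end{lemma}

\begin{proof}
Let $\rho''=(\rho+\rho')/2$. If $H_i$ misses $\Omega_{\rho''}$, the claim follows from \eqref{eq:M2}, because $r_i\geq L\Lambda$. Otherwise let $x_i$ be the point of $H_i\cap\Omega_{\rho''}$ closest to $0$. For a fixed $\delta\in(0,1)$, the ball of radius $4\delta$ about $x_i$ lies in $\Omega_\rho$. Put $\alpha=\Lambda/r_i\leq\Lambda^2/r$.

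\textbf{Step 1: sorting the other neurons.} Consider $j\neq i$ with $r_j\leq r$. Call $j$ \emph{transversal} if $\alpha_{ij}\geq\alpha$. Call it \emph{faint} if $\alpha_{ij}<\alpha$, $r_j\geq L/\delta$ and $|\ell_j(x_i)|\geq2L$. Let $q$ be the number of remaining neurons. Given neuron $i$, it is binomial with mean at most
\[
CN\alpha^{d-1}\big(L^dR^{-d}+r^dLR^{-d-1}\big)\leq CR^{-\eta}\Lambda^{2d-1}L=o(L\Lambda^{-3}).
\]
By Chernoff's inequality, $q\leq L\Lambda^{-3}$ except with probability $2^{-\Lambda}$. So whp this holds for all $i$ under consideration.

For each remaining $j$ choose $v_j\perp\omega_j$ with $v_j\cdot\omega_i=1$ and $|v_j|=1/\alpha_{ij}\leq R^{2d}$. Put $h=R^{-2d-3}$, and let $\mathcal D$ be the product of the $q$ operators $f\mapsto f(\cdot+hv_j)-f$. It annihilates the remaining neurons and is a signed sum of $2^q$ shifts of length at most $R^{-2}$.

\textbf{Step 2: averaging along $H_i$.} Let $\gamma$ be the centred Gaussian density on $\omega_i^\perp$ with covariance $\frac{\delta^2}{8L}\mathrm{Id}$. The mass $\gamma_0$ of $\{|y|\leq\delta\}$ is at least $1-Ce^{-2L}$. For real $|z|\leq\alpha$ put
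\[
G(z)=\int_{|y|\leq\delta}\gamma(y)\,\mathcal DU(x_i+z\omega_i+y)\,dy,\qquad\text{so that}\qquad\int_{-\alpha}^\alpha|G|\leq2^qR^C.
\]
Write $U=W_0'+\sum_jf_j$ with $f_j=W_j(\varphi_j-\sign\ell_j(x_i))$. By \eqref{eq:M1}, $|f_j|\leq2e^L$ on $\Omega_\rho$, and hence $|W_0'|\leq CNe^L$.

Let $j$ be faint, and let $x$ be a point at which $U$ is evaluated in $G$. Then $|\ell_j(x)-\ell_j(x_i)|\leq3\Lambda^2\leq L$. So $\ell_j(x)$ has the sign of $\ell_j(x_i)$, and $|\ell_j(x)|\geq L$. Moving $x$ by $L/r_j\leq\delta$ towards $H_j$ keeps it in $\Omega_\rho$ and multiplies $e^{-2|\ell_j|}$ by $e^{2L}$. Therefore $|f_j(x)|\leq2e^{-L}$.

Let $j$ be transversal. Near $x_i$ write $f_j(x)=g_j(\omega_j\cdot(x-x_i))$, with $g_j=0$ outside $[-4\delta,4\delta]$, so that $|g_j|\leq2e^L$ on $\R$. With this profile, extending the integral to all $y$ costs at most $C2^qe^{-L}$. The extended integral convolves $g_j$ with a Gaussian of variance $\delta^2\alpha_{ij}^2/(8L)$. It is thus an entire function of $z$, bounded by $2^{q+1}e^{L+4L/\delta^2}$ on the complex disc $|z|\leq\alpha$.

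Consequently, $G$ differs by at most $1$ on $[-\alpha,\alpha]$ from
\[
\widetilde G(z)=\gamma_0W_i\sum_{k=0}^q(-1)^{q-k}\binom qk\sigma(r_i(z+kh))+E(z),
\]
where $E$ is entire and $|E|\leq e^{CL}$ on that disc.

\textbf{Step 3: evaluating at a pole.} The function $F(z)=\widetilde G(z)\prod_{k=0}^q\cosh(r_i(z+kh))$ is entire. On the disc, the product is at most $e^{(q+1)(\Lambda+1)}$ in modulus. As $|W_i|\leq e^L$, we get $|F|\leq e^{CL}$ there. At $z_0=\pi\sqrt{-1}/(2r_i)$ only the term $k=0$ survives, and
\[
|F(z_0)|=\gamma_0|W_i|\prod_{k=1}^q\sinh(r_ikh)\geq\tfrac12|W_i|h^q.
\]
Apply Lemma \ref{lem:two} to $F(\alpha\,\cdot)$ with $\varrho=\pi/(2\Lambda)$, so that $1-\vartheta=2/\Lambda$. We obtain
\[
\log|W_i|\leq CL/\Lambda+C(q+1)(\Lambda+\log R)\leq CL/\Lambda.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:weights}
Fix $\tau>0$ and $\rho<1$. Whp, every network \eqref{eq:U} satisfies
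\[
\max_jM_j(\rho)\leq\exp(R^\tau)\norm U_{L^1(\Omega)}.
\]
\end{proposition}

\begin{proof}
Put $\Lambda=R^{\min\{\tau/4,\eta/(5d)\}}$. Call a sequence $L$ \emph{admissible} if, for every $\rho<1$, the claim holds with $e^L$ in place of $\exp(R^\tau)$. Lemma \ref{lem:jet}, applied to all neurons, shows that $R/\Lambda$ is admissible. It suffices to prove that if $L\in[\Lambda^4,R/\Lambda]$ is admissible, then so is $L/\sqrt\Lambda$, since a bounded number of such steps brings $L$ below $\Lambda^4\leq R^\tau$.

Normalize $\norm U_{L^1(\Omega)}=1$. Apply Lemma \ref{lem:stage} with $r=R\Lambda,R,R/\Lambda,\dots$ for as long as $r\geq L\Lambda^2$. The number of applications is bounded, so we can use a fixed decreasing list of radii in $(\rho,1)$. After each application, remove the neurons that have just been estimated and adjust $W_0$. By \eqref{eq:M1}, the new network has $L^1$-norm at most $e^{CL/\Lambda}$ on the next domain. Dividing by this factor restores the hypotheses of the lemma.

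The neurons left at the end have slopes below $L\Lambda^2$. Their expected number is at most $CR^{-\eta}(L\Lambda^2)^d=o((L/\Lambda^2)^d)$. By Markov's inequality and Lemma \ref{lem:jet}, they are estimated whp at the cost of another factor $R^{CL/\Lambda^2}$. The total is $e^{CL/\Lambda}\leq e^{L/\sqrt\Lambda}$.
\end{proof}

\subsection{The oscillation carried by a network}\label{sec:key}

The next proposition says that a network with a nonzero smooth average of its gradient must carry a definite amount of oscillation. For $I\subset\{1,\dots,N\}$ write $U_I=\sum_{i\in I}W_i\varphi_i$.

\begin{proposition}\label{prop:key}
For every $\Phi\in C_c^\infty(\Omega;\R^d)$ and $\epsilon>0$ there is $\rho<1$, depending only on $\Phi,\epsilon,\Omega,m$ and $\mu$, with the following property. Let $h$ be a fixed trigonometric polynomial, and let $I=I_N$ be deterministic with $|I|/N\to\vartheta>0$. Then whp every network \eqref{eq:U} satisfies
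\begin{equation}\label{eq:key}
|\ip{\nabla U_I}\Phi|\leq\big(J^*(\Phi)^{1/2}+\epsilon\big)\Big(\frac{\vartheta}{\lambda_N}\Big)^{1/2}\norm{DU-h}_{L^2(\Omega_\rho)}+\frac{1+\norm U_{L^1(\Omega)}}R.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: preparation.} Choose $\rho_0<\rho_1<\rho<\rho_2<1$ with $\supp\Phi\subset\rho_0\Omega$. Let $0\leq\chi\leq1$ be a cutoff of Gevrey order $2$, equal to $1$ on $\Omega_{\rho_1}$ and supported in $\Omega_\rho$. Let $S_\chi(\omega,t)$ be its integral over $\{\omega\cdot x=t\}$. Choose a real function $f$ with $\int f\sigma^{(m)}=1$ such that $\hat f$ is of Gevrey order $2$ and compactly supported in $\R\setminus\{0\}$. We can take $f$ arbitrarily close to $\sigma^{(m)}/\kappa_m$ in $L^2$ and $\rho_1$ close to $1$. By dominated convergence we may thus assume that
\begin{equation}\label{eq:choice}
4\norm f_{L^2}^2\int\frac{(T^*\Phi)^2\nu}{S_\chi}<\big(J^*(\Phi)^{1/2}+\epsilon/2\big)^2.
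\end{equation}
Let $f_q$ be the $q$-th antiderivative of $f$, defined by division in Fourier space. The functions $\hat\chi$ and $f_q$, and the derivatives of $f_q$, decay like $\exp(-c|\cdot|^{1/2})$.

Put $k=\lceil4d/\eta\rceil$ and define $\Lambda$ by $\Lambda^{(k+3)(d+1)}=R^{\eta/4}$. Call a quantity \emph{negligible} if it is $O(e^{-c\sqrt\Lambda})$, with an additional factor $1+\norm U_{L^1}$ if it depends on $W$. Apply Proposition \ref{prop:weights} on $\Omega_{\rho_2}$ with $R^\tau=\Lambda^{1/4}$. By \eqref{eq:basic} and \eqref{eq:M2}, the neurons with $H_j\cap\Omega_{\rho_2}=\emptyset$ contribute negligibly to $DU$ on $\Omega_\rho$, and we disregard them. All others satisfy $|W_j|\leq\exp(\Lambda^{1/4})\norm U_{L^1}$, and their parameters $\theta_j=(r_j,\omega_j,t_j)$ lie in
\[
\cP=\{\Lambda^2\leq r\leq R\Lambda,\ |t|\leq1\}.
\]
Likewise, only the neurons in $\cI=\{i:H_i\cap\Omega_{\rho_0}\neq\emptyset\}$ matter on the left of \eqref{eq:key}. Up to a negligible error,
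\begin{equation}\label{eq:F}
\ip{\nabla U_I}\Phi=\sum_{i\in I\cap\cI}W_iF_i,\qquad F_i=\ip{\nabla\varphi_i}\Phi=2T^*\Phi(\omega_i,t_i)+O(1/r_i).
\end{equation}

\textbf{Step 2: neighbours.} Say that $j\neq i$ is \emph{near} $i$ if
\[
\alpha_{ij}\leq\Lambda/r_i\qquad\text{and}\qquad|\ell_j(t_i\omega_i)|\leq3\Lambda\max\{1,r_j/r_i\}.
\]
Decomposing $x$ along $\omega_i$ and $\omega_i^\perp$ shows that
\begin{equation}\label{eq:apart}
\text{if $\alpha_{ij}\leq\Lambda/r_i$ and $j$ is not near $i$, then }\max\{|\ell_i|,|\ell_j|\}>\Lambda\text{ on }\Omega.
\end{equation}
Say that $j$ is \emph{close} to $i$ if it is near $i$ and $r_j\leq r_i\Lambda^{k+2}$. Put
\[
Y_{ij}=\mathbf 1_{\{j\text{ close to }i\}}\Big(1+\frac1{r_i\max\{\alpha_{ij},R^{-2d}\}}\Big)^2.
\]
Since $d\geq3$, the squared factor has integral at most $C(\Lambda/r_i)^{d-1}\log R$ over the directions with $\alpha_{ij}\leq\Lambda/r_i$. Integrating also over $r_j$ and $B_j$, we find for $\theta_i\in\cP$ that
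\begin{equation}\label{eq:out}
N\,\E[Y_{ij}\mid\theta_i]\leq CNR^{-d-1}(r_i\Lambda^{k+2})^d(\Lambda/r_i)^{d-1}\Lambda^{k+3}\log R\leq R^{-\eta/2}.
\end{equation}
Now fix $\theta_j$ and $r_i\in[\Lambda^2,r_j]$. For $j$ to be near $i$, the pair $(\omega_i,t_i)$ must lie in a set of measure $C(\Lambda/r_i)^d$. The density of $\theta_i$ is at most $CR^{-d-1}r_i^de^{-cr_i/R}$, and so
\begin{equation}\label{eq:in}
N\,\Prob(\theta_i\in\cP,\ r_i\leq r_j,\ j\text{ near }i\mid\theta_j)\leq CN\Lambda^dR^{-d}\leq R^{-\eta/2}.
\end{equation}
Since $NR^{-\eta(k+1)/2}\to0$, whp each $i$ has at most $k$ close neurons, and each $j$ is near at most $k$ neurons of smaller slope.

By the pigeonhole principle, there is $n_i\in\{1,\dots,k+1\}$ such that no neuron near $i$ has its slope in $(r_i\Lambda^{n_i},r_i\Lambda^{n_i+1}]$. Call $[r_i/\Lambda,r_i\Lambda^{n_i}]$ the \emph{window} of $i$. Let $K_i$ be the set of neurons near $i$ with slope in this window, so that $|K_i|\leq k$. Write $i\to j$ if $j$ is near $i$ and $r_j$ lies above the window. By the choice of $n_i$,
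\begin{equation}\label{eq:windows}
\text{if $i\to j$, then the window of $j$ lies strictly above the window of $i$.}
\end{equation}

\textbf{Step 3: test functions.} For $j\in K_i$ choose $v_{ij}\perp\omega_j$ with $v_{ij}\cdot A_i=1$ and $|v_{ij}|=1/(r_i\alpha_{ij})$. Define
\[
\psi_i=\Big(\prod_{j\in K_i}v_{ij}\cdot\nabla\Big)\big[\chi\,f_{|K_i|}(\ell_i)\big],\qquad\Psi_i=p(\omega_i)\psi_i,\qquad\Gamma_i=\prod_{j\in K_i}(1+|v_{ij}|)\leq R^C.
\]
Let $\Sigma_i=\{\zeta A_i:\zeta\in\supp\hat f\}$. The product rule gives, for $l\leq m$,
\begin{equation}\label{eq:psi}
|\nabla^l\psi_i|\leq C\Gamma_ir_i^l\,e^{-c|\ell_i|^{1/2}},\qquad|\hat\psi_i(\xi)|\leq C\Gamma_i\,e^{-c\dist(\xi,\Sigma_i)^{1/2}}.
\end{equation}
In particular, $\ip{\Psi_i}h$ is negligible. The products $\ip{\Psi_i}{D\varphi_j}$ fall into four cases.
\begin{enumerate}[(i)]
\item If $j=i$, move the $|K_i|$ derivatives onto $\sigma^{(m)}(\ell_i)$. As $S_\chi$ is Lipschitz in $t$ and $(-1)^q\int f_q\sigma^{(m+q)}=1$, the product equals $r_i^{m-1}(S_\chi(\omega_i,t_i)+O(1/r_i))$.
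\item If $j\in K_i$, the same integration by parts gives exactly $0$.
\item If $i\to j$, the product is at most $C\norm{\nabla^m\psi_i}_{L^1}\leq C\Gamma_ir_i^{m-1}$ in modulus.
\item In all other cases the product is negligible. To see this, write
\[
\int\psi_i\,\sigma^{(m)}(\ell_j)=\frac1{2\pi}\int\widehat{\sigma^{(m)}}(\zeta)\,e^{\sqrt{-1}\,\zeta B_j}\,\hat\psi_i(-\zeta A_j)\,d\zeta,\qquad|\widehat{\sigma^{(m)}}(\zeta)|\leq Ce^{-|\zeta|}.
\]
If $\alpha_{ij}>\Lambda/r_i$, then $\dist(-\zeta A_j,\Sigma_i)\geq c\Lambda$ for all $\zeta$. If $r_j<r_i/\Lambda$, the same holds for $|\zeta|\leq c\Lambda$. Otherwise $j$ is not near $i$, and we use \eqref{eq:apart} with the first bound in \eqref{eq:psi}.
\end{enumerate}

The product $\ip{\Psi_i}{\Psi_j}$ is also negligible for $j\notin K_i\cup\{i\}$. Indeed, if $\alpha_{ij}>\Lambda/r_i$ or $r_j/r_i\notin[1/\Lambda,\Lambda]$, then $\dist(\Sigma_i,\Sigma_j)\geq c\Lambda$, and otherwise \eqref{eq:apart} applies. Moreover $\norm{\Psi_i}_{L^2}\leq C\Gamma_ir_i^{-1/2}$. So the Gram matrix of the functions $r_i^{1/2}\Gamma_i^{-1}\Psi_i$ has bounded absolute row sums, and
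\begin{equation}\label{eq:bessel}
\sum_iy_i^2\leq CX^2,\qquad\text{where }y_i=r_i^{1/2}\Gamma_i^{-1}|\ip{\Psi_i}{DU-h}|,\quad X=\norm{DU-h}_{L^2(\Omega_\rho)}.
\end{equation}

\textbf{Step 4: regular neurons.} Call $i\in\cI$ \emph{regular} if $r_i\geq R/\Lambda$ and no neuron is close to $i$. Then no neuron is near $i$, because all slopes are at most $R\Lambda$. With $S_i=S_\chi(\omega_i,t_i)\geq c$ we have, uniformly in such $i$ and up to a negligible error,
\[
\ip{\Psi_i}{DU-h}=(1+o(1))W_ir_i^{m-1}S_i,\qquad\norm{\Psi_i}_{L^2}^2\leq(1+o(1))\norm f_{L^2}^2S_i/r_i.
\]
These $\Psi_i$ are orthogonal up to negligible errors. Hence, again up to a negligible error,
\[
\Big(\sum_{i\text{ regular}}W_i^2r_i^{2m-1}S_i\Big)^{1/2}\leq(1+o(1))\norm f_{L^2}X.
\]
The variables $|a|^{1-2m}\mathbf 1_{\{|t|\leq1\}}$ are uniformly integrable under $\mu_N$, as $d+1-2m\geq0$. The weak law of large numbers therefore gives
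\[
\lambda_N\sum_{i\in I\cap\cI}\frac{F_i^2r_i^{1-2m}}{S_i}\longrightarrow4\vartheta\int\frac{(T^*\Phi)^2\nu}{S_\chi}\qquad\text{in probability}.
\]
By Cauchy--Schwarz and \eqref{eq:choice}, the regular neurons contribute to \eqref{eq:F} at most $(J^*(\Phi)^{1/2}+\epsilon/2)(\vartheta/\lambda_N)^{1/2}X$, whp and up to a negligible error.

\textbf{Step 5: irregular neurons.} A \emph{chain} is a sequence $i_0\to\dots\to i_n$, $n\geq0$, in which $i_0\in\cI$ is not regular. Each arrow multiplies the slope by at least $\Lambda$, so $n\leq C$. By Step 2, each neuron is the end of at most $C$ chains. If $i\to j$, then $H_j$ passes within $4\Lambda/r_i\leq4/\Lambda$ of every point of $H_i\cap\Omega$. Thus the hyperplane of every member $i$ of a chain passes within $o(1)$ of $\Omega_{\rho_0}$, and $S_\chi(\omega_i,t_i)\geq c$. For these $i$, cases (i)--(iv) give, up to a negligible error,
\[
|W_i|\leq C\Gamma_i\Big(r_i^{1/2-m}y_i+\sum_{j:\,i\to j}|W_j|\Big).
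\]
We iterate this and apply Cauchy--Schwarz and \eqref{eq:bessel}. Up to a negligible error,
\[
\sum_{i\in\cI\text{ irregular}}|W_i|\leq C\,\Xi^{1/2}X,\qquad\Xi=\sum_{\text{chains}}r_{i_n}^{1-2m}\prod_{l=0}^n\Gamma_{i_l}^2.
\]
As the $F_i$ are bounded, it remains to show that $\lambda_N\Xi\to0$ in probability.

By \eqref{eq:windows}, the sets $K_{i_0},\dots,K_{i_n}$ are disjoint and contain no member of the chain. Hence
\[
\prod_l\Gamma_{i_l}^2\leq\prod_{j\notin\{i_0,\dots,i_n\}}\Big(1+\sum_lY_{i_lj}\Big),
\]
where $j$ now runs over the whole sample. Given $\theta_{i_0},\dots,\theta_{i_n}\in\cP$, the factors on the right are independent. By \eqref{eq:out}, their product has mean at most $\exp((n+1)R^{-\eta/2})\leq2$.

For $n\geq1$ we sum this majorant over all tuples of distinct indices with parameters in $\cP$, increasing slopes, and $i_{l+1}$ near $i_l$. We integrate out $\theta_{i_0},\dots,\theta_{i_{n-1}}$ in this order using \eqref{eq:in}, and then use $N\E[r_j^{1-2m}\mathbf 1_{\{|t_j|\leq1\}}]\leq C/\lambda_N$. The resulting expectation is at most $CR^{-n\eta/2}/\lambda_N$.

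For $n=0$, the neurons with $r_i<R/\Lambda$ contribute in the same way at most $C\lambda_N^{-1}\int_0^{1/\Lambda}r^{d+1-2m}dr=o(1/\lambda_N)$. Every other irregular neuron has a close neighbour, and then $\Gamma_i^2\leq\prod_{j\neq i}(1+Y_{ij})-1$. The conditional mean of this majorant is at most $2R^{-\eta/2}$, so these neurons also contribute $o(1/\lambda_N)$. Markov's inequality completes the proof.
\end{proof}

\subsection{The exact error}

For the upper bound we use a Monte Carlo rule, that is, weights $W_i=w_N(a_i,b_i)/N$ with a deterministic function $w_N$. Its bias is removed by band-limited deconvolution, as in \cite{FW}.

\begin{proposition}\label{prop:upper}
For $v\in H^s(\Omega)$ and $\epsilon>0$ there are Monte Carlo networks $U_N\in V_N$ with
\begin{gather*}
\norm{\E U_N-v}_{H^m}^2+\E\norm{U_N-\E U_N}_{H^{m-1}}^2=o(\lambda_N),\\
\limsup\lambda_N^{-1}\,\E\norm{D(U_N-\E U_N)}_{L^2}^2\leq J(v)+\epsilon.
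\end{gather*}
\end{proposition}

\begin{proof}
Regard weight functions $w$ as functions of $(r,\omega,t)$, where $a=r\omega$ and $b=-rt$. Let $\varphi$ denote a random neuron and put $k_r(t)=r\sigma'(rt)$. Then
\[
\nabla\E[w\varphi]=Tg[w],\qquad g[w]=\int_0^\infty(w\mu_Nr^d)*k_{Rr}\,dr,
\]
with convolution in $t$.

\textbf{Step 1: main part.} Let $\delta>0$. By Lemma \ref{lem:J}(c), there is $g\in L^2(Z)$ with $Tg=\nabla v$ and energy at most $J(v)+\delta$. Let $g'$ be a bounded truncation of $g$ with $\norm{g-g'}_{L^2}\leq\delta$. Define $w_0=g'r^{1-2m}\mathbf 1_{\{r\geq r_0\}}/(2\nu)$ for $(\omega,t)\in Z$, and $w_0=0$ otherwise. Since $\int k_r=2$, dominated convergence gives $g[w_0]\to2\int w_0\mu r^d\,dr$ in $L^2$. For small fixed $r_0>0$, this limit is within $\delta$ of $g'$. Moreover,
\[
\norm{D\varphi}_{L^2(\Omega)}^2=(Rr)^{2m-1}\int\sigma^{(m)}(y)^2\,S\Big(\omega,t+\frac y{Rr}\Big)\,dy .
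\]
Dominated convergence and the definition of $\nu$ then show that
\[
\limsup R^{1-2m}\,\E\big[w_0^2\norm{D\varphi}_{L^2}^2\big]\leq\frac{\kappa_m}4\int_Z\frac{g'^2S}\nu\leq J(v)+\delta.
\]

\textbf{Step 2: correction.} By Lemma \ref{lem:J}(b), the function $v-\E[w_0\varphi]$ has $H^s$-norm at most $C\delta$, modulo constants. Let $g''$ be its representation from that lemma, truncated at frequency $R$. The transform $\hat k_r(\zeta)=(\pi\zeta/r)/\sinh(\pi\zeta/(2r))$ is bounded below for $|\zeta|\leq2r$. So for $\frac12\leq r\leq1$ we can solve $q_r*k_{Rr}=g''$ with $\norm{q_r}_{L^2}\leq C\delta$. Put $w_1=2q_r/(\mu_Nr^d)$ for $\frac12\leq r\leq1$ and $|t|\leq2$, and $w_1=0$ otherwise. Assumption \ref{ass:law} gives $\E[w_1^2\norm{D\varphi}_{L^2}^2]\leq C\delta^2R^{2m-1}$. The functions $Tg[w_1]$ and $Tg''$ differ only through the cutoff in $t$, hence by $O(R^Ce^{-R})$ in $H^{m-1}(\Omega)$.

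\textbf{Step 3: total error.} Take $w_N=w_0+w_1$ and a suitable deterministic $W_0$. The squared bias is $O(R^{2m-d-1})=O(\lambda_NNR^{-d})=o(\lambda_N)$. Since $\norm\varphi_{H^{m-1}}^2\leq C(1+Rr)^{m-1}$, the variance in $H^{m-1}$ is $O(R^{m-1}/N)=o(\lambda_N)$. The variance of $DU_N$ is at most $\lambda_N((J(v)+\delta)^{1/2}+C\delta+o(1))^2$, with $C$ independent of $\delta$. Now choose $\delta$ small.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\geq3$ and $m\in\{1,2\}$, let Assumptions \ref{ass:law} and \ref{ass:steep} hold, and suppose that $\lambda_N=R^{2m-1}/N\to0$. Put $e_N(u)=\dist_{H^m(\Omega)}(u,V_N)$.
\begin{enumerate}[(a)]
\item For every $u\in H^m(\Omega)$ and $0\leq K<J(u)$, whp $e_N(u)^2\geq K\lambda_N$. Here $J(u)>0$ unless $u$ is constant, and $J(u)=\infty$ unless $u\in H^{(d+1)/2}_{\rm loc}(\Omega)$.
\item For every $u\in H^{(d+1)/2}(\Omega)$,
\[
\E\,\Big|\frac N{R^{2m-1}}\,e_N(u)^2-J(u)\Big|\longrightarrow0.
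\]
\end{enumerate}
\end{theorem}

\begin{proof}
The properties of $J$ were shown in Section \ref{sec:J}. To eliminate the target from \eqref{eq:key}, we subtract a network built on independent neurons. Two separated deterministic parameter families are used in a similar way for inverse theorems in \cite{LMSX,LMX}. Let $U$ be the best approximation of $u$ in $V_N$, and let $\mathcal E_N=\{e_N(u)^2<K\lambda_N\}$. On this event, $\ip{\nabla U}\Phi=\ip{\nabla u}\Phi+o(1)$ for every fixed $\Phi$.

\textbf{Step 1: the case $J(u)<\infty$.} By Lemma \ref{lem:J}(a), there are $\Phi$ and $\epsilon$ with $|\ip{\nabla u}\Phi|>\sqrt K(J^*(\Phi)^{1/2}+\epsilon)$. Take $\rho$ from Proposition \ref{prop:key}, and let $\tilde u\in H^s(\Omega)$ agree with $u$ on $\Omega_\rho$. Fix an integer $n$ and sample $nN$ further neurons with the same density and scale. Assumption \ref{ass:steep} persists with $\eta/2$.

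By Proposition \ref{prop:upper} and Markov's inequality, some network $U'$ on the new neurons satisfies $\norm{U'-\tilde u}_{H^m}^2\leq n^{-1/2}\lambda_N$, except with probability $(J(\tilde u)+1)n^{-1/2}$. Apply \eqref{eq:key} at width $(n+1)N$ to $U-U'$, with $D=\nabla^m$, $h=0$ and $I=\{1,\dots,N\}$. If $\mathcal E_N$ also occurs, we get
\[
|\ip{\nabla u}\Phi|\leq\big(J^*(\Phi)^{1/2}+\epsilon\big)\big(\sqrt K+n^{-1/4}\big)+o(1),
\]
which is false for large $n$. Hence $\limsup\Prob(\mathcal E_N)\leq(J(\tilde u)+1)n^{-1/2}$. Now let $n\to\infty$.

\textbf{Step 2: the case $J(u)=\infty$.} Choose $\Phi$ and $\epsilon$ with $|\ip{\nabla u}\Phi|>2\sqrt K(J^*(\Phi)^{1/2}+\epsilon)$, and let $U'$ be an independent copy of $U$. If $\mathcal E_N$ and its copy both occur, then $\norm{U-U'}_{H^m}\leq2\sqrt{K\lambda_N}$, and \eqref{eq:key} fails at width $2N$. Hence $\Prob(\mathcal E_N)^2\to0$. This proves (a).

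\textbf{Step 3: convergence in mean.} Put $X_N=e_N(u)^2/\lambda_N$. Proposition \ref{prop:upper} gives $\limsup\E X_N\leq J(u)$, and (a) gives $\E(J(u)-X_N)_+\to0$. Together these prove (b).
\end{proof}

\begin{remark}
For the uniform distribution of Example \ref{ex:uniform} and a nonconstant affine $u$, the ratio $e_N(u)^2/\norm{\nabla u}_{L^2}^2$ is asymptotic to $\frac23\beta d\,R/N$ if $m=1$, and to $\frac8{15}\beta(d-2)R^3/N$ if $m=2$. No other nonconstant target has an asymptotically smaller ratio.
\end{remark}

The exponent $d$ in Assumption \ref{ass:steep} cannot be increased.

\begin{proposition}\label{prop:sharp}
Let Assumption \ref{ass:law} hold and let $R=N^\theta$ with $0<\theta<1/d$. Then $\E\,e_N(u)^2=o(\lambda_N)$ for every affine $u$.
\end{proposition}

\begin{proof}
Let $w=\omega\cdot\nabla u/(|B_1^d|\mu_Nr^d)$ for $\frac12\leq r\leq1$ and $|t|\leq2$, and $w=0$ otherwise. This function is bounded. As in Proposition \ref{prop:upper}, $\E[w\varphi]$ equals $u$ up to a constant and an exponentially small error. Let $\Pi$ be the projection in $H^m$ onto the orthogonal complement of the first $n=\lfloor N/2\rfloor$ neurons. A Monte Carlo rule on the other neurons gives
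\[
\E\,e_N(u)^2\leq CN^{-1}\,\E\norm{\Pi\varphi_{n+1}}_{H^m}^2+O(R^Ce^{-R}).
\]
As $(\E\norm\varphi_{H^m}^4)^{1/2}\leq CR^{2m-1}$, it suffices to show that $\norm{\Pi\varphi_{n+1}}_{H^m}\leq1$ with probability tending to one.

Let $Q=O(R^d\log^{4d}R)=o(N)$ be the dimension of the polynomials of degree at most $R\log^4R$. With probability tending to one, all slopes are at most $R\log^2R$. Since $\sigma$ is holomorphic and bounded on $|\operatorname{Im}z|\leq1$, Chebyshev expansion then approximates each neuron by such a polynomial with $H^m$-error $R^Ce^{-c\log^2R}\leq1/(Q+1)$. Among the approximants of $\varphi_1,\dots,\varphi_{n+1}$, choose a basis of their span with maximal volume. By Cramer's rule, the others have coefficients of modulus at most $1$ in this basis. So all but $Q$ of these neurons lie within distance $1$ of the span of the rest. By exchangeability, $\varphi_{n+1}$ fails to do so with probability at most $Q/(n+1)+o(1)$.
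\end{proof}

\section{Applications}

We first return to the networks of \cite{DMSW}, and then study least-squares solutions when $\lambda_N$ need not vanish.

\subsection{Smoothed Heaviside networks}\label{sec:DMSW}

Theorems 3.6 and 3.9 of \cite{DMSW} are stated without a scale parameter. The approximants in their proofs, however, use the activation $\frac12(1+\tanh(\cdot/\epsilon))$ with $\epsilon$ depending on $N$, so the sampled parameters are multiplied by $1/\epsilon$. What follows concerns these rescaled networks on $\Omega=B_1^d$. It does not restrict networks with a fixed parameter distribution.

In \cite[Theorem 3.6]{DMSW} we have $(a,b)=(A,B-Y)$, with $Y$ uniform on $[0,2\norm A_1+1]$. The scale is $R=N^{1/4}$ for $H^1$, and $R=N^{1/(4+2\gamma)}$ with $\gamma\in(0,\frac12)$ for $H^2$. For standard Gaussian $A$ and $B$, Assumption \ref{ass:law} holds. Assumption \ref{ass:steep} holds for $d\geq5$. For \emph{every} nonconstant $u\in H^{(d+1)/2}(\Omega)$, Theorem \ref{thm:main} gives the last column of the following table.

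\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Norm & Scale $R$ & Upper bound in \cite{DMSW} & Exact order of $\E\,e_N(u)$\\
\hline
$H^1$ & $N^{1/4}$ & $N^{-1/4}$ & $N^{-3/8}$\\
\hline
$H^2$ & $N^{1/(4+2\gamma)}$ & $N^{-\gamma/(4+2\gamma)}$ & $N^{-(1+2\gamma)/(8+4\gamma)}$\\
\hline
\end{tabular}
\end{center}

As $\gamma\to\frac12$, the two exponents in the last row increase to $1/10$ and $1/5$. The uniform distributions in \cite[Theorem 3.9]{DMSW} also satisfy Assumption \ref{ass:law}, after normalizing $a$ to the unit ball. Their scales are $R=N^\theta$, where $\theta$ tends to the values in the table as the smoothness parameter of that theorem grows. For $d\geq5$ and large smoothness, the exact order is therefore $N^{(m-1/2)\theta-1/2}$.

\subsection{Physics-informed extreme learning machines}

We consider two losses $\mathcal Q$, each on a space $\mathcal X\supset V_N$.
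\begin{itemize}
\item \emph{Best approximation.} Here $u\in H^m(\Omega)$, $\mathcal X=H^m(\Omega)$, $D=\nabla^m$ and $\mathcal Q(v)=\norm{v-u}_{H^m}^2$. For $m=1$, minimizing $\mathcal Q$ is the Galerkin method for the Neumann problem for $-\Delta+1$.
\item \emph{PIELM for the Poisson equation.} Here $m=2$, $\Omega=B_1^d$, $D=\Delta$ and $\mathcal X=\{v\in H^1(\Omega):\Delta v\in L^2(\Omega)\}$. The function $u\in H^2(\Omega)$ solves $-\Delta u=f$ with boundary values $u_b$, and
\[
\mathcal Q(v)=\norm{\Delta v+f}_{L^2(\Omega)}^2+\norm{v-u_b}_{L^2(\partial\Omega)}^2.
\]
\end{itemize}
In both cases $\mathcal Q(v)^{1/2}$ controls $v-u$ in $L^2(\Omega)$ and in $H^1(\Omega_\rho)$ for $\rho<1$. For the second loss, this is the standard $L^2$-estimate for the Dirichlet problem together with Caccioppoli's inequality. In particular $\mathcal Q$ is strictly convex, and it has a unique minimizer $\hat U_N$ in $V_N$.

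\begin{theorem}\label{thm:lock}
Let $d\geq3$, let Assumptions \ref{ass:law} and \ref{ass:steep} hold, and suppose that $R^{2m-1}/N\to\lambda\in[0,\infty]$. For either loss above, the functional $\mathcal Q+\lambda J$ has a unique minimizer $u_\lambda\in\mathcal X$, with the convention $0\cdot\infty=0$. Moreover, in probability,
\[
\mathcal Q(\hat U_N)\longrightarrow\mathcal Q(u_\lambda)+\lambda J(u_\lambda)\qquad\text{and}\qquad\hat U_N\longrightarrow u_\lambda\ \text{ in }L^2_{\rm loc}(\Omega).
\]
We have $u_0=u$, and $u_\infty$ is constant. If $\lambda>0$ and $u$ is not constant, then $u_\lambda\neq u$.
\end{theorem}

\begin{proof}
Put $\mathcal Q_*=\inf_{\mathcal X}(\mathcal Q+\lambda J)$.

\textbf{Step 1: upper bound.} We claim that $\limsup\E\mathcal Q(\hat U_N)\leq\mathcal Q_*$. For $\lambda=\infty$ this holds because $V_N$ contains the constants. Let $\lambda<\infty$ and $v\in H^s(\Omega)$. A bias--variance decomposition, Proposition \ref{prop:upper} and the trace theorem give $\limsup\E\mathcal Q(\hat U_N)\leq\mathcal Q(v)+\lambda J(v)$. If $\lambda=0$, density of $H^s$ in $H^m$ gives $\E\mathcal Q(\hat U_N)\to0$, which proves the theorem in that case. If $0<\lambda<\infty$, Lemma \ref{lem:J}(c) extends the bound to all $v\in\mathcal X$, since $\mathcal Q(v_\rho)\to\mathcal Q(v)$.

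\textbf{Step 2: lower bound.} Let $\lambda>0$, and realize all samples on one probability space. Every subsequence has a further subsequence along which, almost surely, \eqref{eq:key} with $I=\{1,\dots,N\}$ eventually holds for each $(\Phi,\epsilon,h)$ in a countable dense family. This follows from the Borel--Cantelli lemma and a diagonal argument. We work along this subsequence and fix such an outcome.

Since $\mathcal Q(\hat U_N)\leq\mathcal Q(0)$, from any subsequence we can extract one with
\[
\hat U_N\to v\text{ in }L^2_{\rm loc},\qquad(\hat U_N,D\hat U_N)\rightharpoonup(v,Dv)\text{ in }L^2(\Omega),\qquad\norm{D(\hat U_N-v)}_{L^2}^2\to E.
\]
Pass to the limit in \eqref{eq:key}, and then let $h\to Dv$ in $L^2$ and $\epsilon\to0$. This gives $\ip{\nabla v}\Phi^2\leq J^*(\Phi)E/\lambda$ for all $\Phi$. By Lemma \ref{lem:J}(a), $\lambda J(v)\leq E$. In particular $v\in H^1(\Omega)$, and so $v\in\mathcal X$.

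By weak convergence, $\norm{D(\hat U_N-u)}_{L^2}^2\to\norm{D(v-u)}_{L^2}^2+E$. The other terms of $\mathcal Q$ are lower semicontinuous along the sequence. For the boundary term, note that the traces of $\hat U_N$ are bounded in $L^2(\partial\Omega)$. Green's formula
\[
\int_\Omega(w\Delta\zeta-\zeta\Delta w)=\int_{\partial\Omega}w\,\partial_n\zeta\qquad(w\in\mathcal X,\ \zeta\in C^\infty(\overline\Omega),\ \zeta|_{\partial\Omega}=0)
\]
identifies their weak limit as the trace of $v$. Thus
\begin{equation}\label{eq:liminf}
\liminf\mathcal Q(\hat U_N)\geq\mathcal Q(v)+\lambda J(v)\geq\mathcal Q_*.
\end{equation}

\textbf{Step 3: identification of the limit.} Steps 1 and 2 imply that $\mathcal Q(\hat U_N)\to\mathcal Q_*$ in mean, and almost surely after one more extraction. By \eqref{eq:liminf}, every limit $v$ is then a minimizer. The minimizer is unique by strict convexity. Both convergence statements follow for the full sequence.

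Finally, let $0<\lambda<\infty$ and let $u$ be nonconstant. If $J(u)=\infty$, then $u$ is not the minimizer. Otherwise the derivative of $t\mapsto(\mathcal Q+\lambda J)((1-t)u)$ at $t=0$ is $-2\lambda J(u)<0$, and again $u_\lambda\neq u$.
\end{proof}

\begin{remark}
Let $d\geq4$ and $R=N^\theta$ with $\theta>1/d$. For a nonconstant solution of the Poisson problem above, the PIELM is consistent if and only if $\theta<1/3$. For $\theta>1/3$ it locks to a constant. At $\theta=1/3$ it solves a regularized problem in the limit, although the loss contains no penalty and is minimized exactly. The term $\lambda J$ is the energy of thin transition layers that disappear in the weak limit. It is analogous to the ``strange term'' of Cioranescu and Murat for perforated domains \cite{CM}, and to the implicit ridge penalty of \cite{Jacot}.
\end{remark}

\section{Conclusion}

Under Assumptions \ref{ass:law} and \ref{ass:steep}, the number $R^{2m-1}/N$ governs approximation by randomized tanh networks in $H^m$, $m\in\{1,2\}$. When it tends to zero, it gives the squared error for every target in $H^{(d+1)/2}$, with the constant $J(u)$. When it has a positive or infinite limit, the least-squares solutions considered here converge to a different function, unless the target is constant. The networks built in \cite{DMSW} can therefore be improved beyond the rates of Section \ref{sec:DMSW} only by changing their hidden layer.

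Our results are asymptotic in $N$ at fixed $d\geq3$, and they concern continuous losses minimized exactly. They do not cover $d\leq2$, the window $R=N^{1/d+o(1)}$, the effect of collocation, or the small fixed scales used in the experiments of \cite{DMSW}.

\end{document}
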